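# Sharp order barriers for monotone relaxed Newton methods at singular solutions of order-convex matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a relaxed Newton method can converge from below to a singular solution of an order-convex matrix equation. The equations are of class $C^3$, have a monotone derivative of Z-type, and have a nondegenerate irreducible singularity. The step lengths are arbitrary positive scalars and may be chosen with knowledge of the solution. If the iterates increase, stay below the solution and keep a nonnegative residual, as in the method of Seo and Seo, the best R-order per step that can be guaranteed is exactly $\sqrt{3/2}$. For quadratic equations it is exactly $2^{1/3}$. Without the condition on the residual it is exactly $3^{1/3}$. The lower bounds come from a cubic equation in four unknowns and from M-matrix Riccati equations in as few as three. Explicit cyclic rules attain the first two orders.

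**Keywords** Order-convex function · Nonlinear matrix equation · Relaxed Newton method · Singular solution · Order of convergence

**Mathematics Subject Classification** 65H10

## 1 Introduction

We begin with notation. Inequalities between matrices are entrywise, $A<B$ means that every entry of $B-A$ is positive, and $[A,B]=\{X: A\le X\le B\}$. A *Z-matrix* has the form $rI-P$ with $P\ge0$. It is an *M-matrix* if $r$ is at least the spectral radius of $P$. We identify a matrix unknown with the vector of its $N$ entries, so the derivative $F'[X]$ of a matrix function is an $N\times N$ matrix. A *relaxed Newton sequence* for $F(X)=0$ is given by

$$-F'[X_k]H_k=F(X_k),\qquad X_{k+1}=X_k+\lambda_kH_k,\qquad \lambda_k>0, \tag{1.1}$$

with $F'[X_k]$ nonsingular. A sequence that reaches a solution is understood to stay there.

Order-convex equations include the M-matrix algebraic Riccati equations of fluid queues (Guo 2001; Guo and Higham 2007) and the matrix polynomial equations of stochastic models (Seo and Kim 2014). Seo and Seo (2020) gave conditions under which the Newton method converges monotonically for such equations even when the derivative at the solution is singular. They also extended to order-convex equations the relaxed method of Seo and Kim (2014), with the step length

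$$\lambda=1+\mu,\qquad \mu=\min\left\{\frac{F_i(X+H)}{F_i(X)}: F_i(X)>0\right\}. \tag{1.2}$$

This step keeps the iterate below the solution and the residual nonnegative. In their most nearly singular Riccati experiment it reduces 25 iterations to 18. We ask how much could be gained by the best step lengths with these two properties.

Over-relaxation at singular roots has a long history when no order constraints are imposed. Griewank (1980, 1985) combined two ordinary steps with one doubled step and obtained order $2^{1/3}$ per step. Kelley and Suresh (1983) obtained superlinear convergence by alternating ordinary steps with steps of length $2-K\|H\|^\alpha$. Later developments include Oberlin and Wright (2009), Mannel (2021), and Dallas and Pollock (2022). For Riccati equations, Guo and Laub (2000) used a doubled step to finish the iteration. These results analyze particular methods. We know of no earlier order barrier that applies to all monotone choices of step lengths.

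**Definition 1.1** The equation $F(X)=0$ is *critical* on $[X_0,S]$ if $F$ is $C^3$ near $[X_0,S]$ and

1. $X_0<S$, $F(X_0)\ge0$ and $F(S)=0$;
2. $F'[\,\cdot\,]$ is monotone nondecreasing on $[X_0,S]$ and $-F'[X_0]$ is a Z-matrix;
3. $M=-F'[S]$ is an irreducible singular M-matrix;
4. $F''[S](v,v)>0$, where $v>0$ spans the kernel of $M$.

Condition (2) makes $F$ order convex. We call $F$ *quadratic* if its entries are polynomials of degree at most two.

**Definition 1.2** A sequence (1.1) is *monotone* if $X_k\le X_{k+1}\le S$ for all $k$. It is *sign preserving* if, in addition, $F(X_k)\ge0$ for all $k$.

Our main result is the following.

**Theorem 1.3** *Choose a class of equations and a class of sequences in Table 1, and let $\rho$ be the corresponding entry.*

1. *There are an equation in the class and a constant $K$ such that every sequence in the class satisfies $\|S-X_k\|\ge\exp(-K\rho^k)$ for all $k$.*
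2. *For every equation in the class there are a sequence in the class and a constant $\kappa>0$ such that $\|S-X_k\|\le\exp(-\kappa\rho^k)$ for all large $k$.*

**Table 1** The optimal order $\rho$ per step

| | Sign-preserving sequences | Monotone sequences |
|---|---|---|
| All critical equations | $\sqrt{3/2}\approx1.225$ | $3^{1/3}\approx1.442$ |
| Quadratic critical equations | $2^{1/3}\approx1.260$ | $3^{1/3}\approx1.442$ |

For the equations in (1), the least possible number of steps to reach error $\varepsilon$ is therefore $\log_\rho\log(1/\varepsilon)+O(1)$. These equations start from $X_0=0$ and satisfy all hypotheses of the singular monotone Newton theorem (Seo and Seo 2020, Theorem 3.8).

We use one standard consequence of Perron–Frobenius theory.

**Theorem 1.4** (Berman and Plemmons 1994, Chaps. 2 and 6) *Let $M$ be an irreducible singular M-matrix. The kernels of $M$ and $M^T$ are each spanned by a positive vector. If $B$ is a Z-matrix with $B\ge M$ and $B\ne M$, then $B$ is nonsingular and $B^{-1}\ge0$.*

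The paper is organized as follows. Sect. 2 studies a single relaxed step. Sect. 3 proves the lower bounds in Theorem 1.3, and Sect. 4 shows that they are attained.

## 2 Critical order-convex equations

Throughout this section the equation is critical. Here and below, constants in $O(\cdot)$ may depend on the equation, but not on the iterate or the step lengths.

**Lemma 2.1** *Let $X\in[X_0,S]$, $X\ne S$ and $F(X)\ge0$. Then $X<S$, $F(X)\neq0$, and $-F'[X]$ has a nonnegative inverse.*

*Proof* Put $e=S-X$ and $\bar M=-\int_0^1F'[S-te]\,dt$, so that $F(X)=\bar Me$. Each matrix $-F'[S-te]$ is a Z-matrix, and at $t=0$ it is irreducible. By continuity, $\bar M$ is an irreducible Z-matrix. If $e$ had a zero entry, some index $i$ with $e_i=0$ would have $(\bar Me)_i<0$. Hence $e>0$.

By conditions (2) and (4), $F''[S]$ is nonnegative and nonzero, so $F''[S](e,\cdot)\ne0$. Together with monotonicity, this gives $-F'[X]\ge\bar M\ge M$ and $\bar M\ne M$. Theorem 1.4, applied to $\bar M$ and to $-F'[X]$, gives the remaining claims. □

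For such an $X$, with Newton direction $H$, define the *maximal step*

$$\lambda^*(X)=\sup\{\lambda: F(X+tH)\ge0\text{ and }F(X+tH)\ne0\text{ for }0\le t<\lambda\}.$$

The definition does not involve $S$.

**Lemma 2.2** *We have $1\le1+\mu\le\lambda^*<\infty$. For $0\le t\le\lambda^*$, we have $X+tH\in[X,S]$ and $F(X+tH)\ge0$. Moreover, $F(X+\lambda^*H)$ has a zero entry.*

*Proof* By Lemma 2.1, $H\ge0$ and $H\ne0$. Let $T$ be the first $t$ at which an entry of $X+tH$ reaches the corresponding entry of $S$. By the same lemma, $F(X+TH)$ is zero or has a negative entry. Hence $\lambda^*\le T$.

Monotonicity of $F'$ gives $F(X+tH)\ge(1-t)F(X)$ on $[0,T]$, so $\lambda^*\ge1$ and $\mu\ge0$. On $[1,T]$ it gives

$$F(X+tH)\ge F(X+H)-(t-1)F(X)\ge(1+\mu-t)F(X),$$

so $\lambda^*\ge1+\mu$. By continuity $F(X+\lambda^*H)\ge0$. If this vector were positive, $\lambda^*$ would not be maximal. □

If $F$ is quadratic, then $F(X+tH)=(1-t)F(X)+t^2F(X+H)$. Finiteness of $\lambda^*$ forces $\mu\le1/4$, and $\lambda^*$ is the least positive root of $1-t+\mu t^2$:

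$$\lambda^*=\frac{2}{1+\sqrt{1-4\mu}}=1+\mu+2\mu^2+\cdots. \tag{2.1}$$

For quadratic equations the maximal step thus uses the same evaluations as (1.2).

Now choose $u>0$ with $u^TM=0$ and $u^Tv=1$, and write

$$e=S-X=xv+w,\qquad x=u^Te,\qquad u^Tw=0.$$

When $e\ge0$, the quantities $x$ and $\|e\|$ agree up to constant factors. Put $Q=\frac12F''[S]$ and $q=Q(v,v)>0$. Let $\gamma=0$ if $F$ is quadratic and $\gamma=1$ otherwise. Then

$$F(X)=Mw+Q(e,e)+O(\gamma\|e\|^3),\qquad -F'[X]=M+2Q(e,\cdot)+O(\gamma\|e\|^2). \tag{2.2}$$

**Lemma 2.3** *If $X\in[X_0,S]$ and $F(X)\ge0$, then $w=O(x^2)$. If, in addition, $F(X)$ has a zero entry and $x$ is sufficiently small, then $x^2=O(\|w\|)$.*

*Proof* Since $u>0$ and $F(X)\ge0$, we have $\|F(X)\|=O(u^TF(X))=O(x^2)$. Thus $Mw=O(x^2)$. The first claim follows because $M$ is injective on $u^\perp$. Now (2.2) gives $F(X)=Mw+x^2q+O(x^3)$, and the second claim follows from $q>0$. □

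The next estimate is a variant of the classical analysis in a cone around the null vector (cf. Decker and Kelley 1980). Let

$$W=\{X:0<x\le\eta,\ \|w\|\le\eta x\}.$$

A subscript $+$ denotes a value after one step.

**Lemma 2.4** *Fix a sufficiently small $\eta>0$ and let $X\in W$. Then $X_0<X<S$, $F'[X]$ is nonsingular, and $H>0$. A step of length $\lambda$ gives*

$$x_+=x-\lambda(x/2+\alpha),\qquad w_+=(1-\lambda)w-\lambda\hat w, \tag{2.3}$$

*where $\alpha$ and $\hat w\in u^\perp$ do not depend on $\lambda$ and*

$$|\alpha|x+\|\hat w\|=O(x\|w\|+\gamma x^3),\qquad |\alpha|\le x/6. \tag{2.4}$$

*In particular, $x_+\ge0$ implies $\lambda\le3$. The step $\lambda=1$ stays in $W$ and has $x/3\le x_+\le2x/3$.*

*Proof* In this proof the constants are independent of $\eta$. For $\alpha\in\mathbb R$ and $\hat w\in u^\perp$, (2.2) gives

$$-F'[X](\alpha v+\hat w)=2\alpha xq+M\hat w+O\big(\eta(|\alpha|x+\|\hat w\|)\big).$$

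The map $(t,\hat w)\mapsto2tq+M\hat w$ is injective on $\mathbb R\times u^\perp$, because $u^Tq>0$. Hence, for small $\eta$, $F'[X]$ is nonsingular and

$$|\alpha|x+\|\hat w\|=O\big(\|F'[X](\alpha v+\hat w)\|\big).$$

Both $F(X)$ and $-F'[X](xv/2+w)$ equal $Mw+x^2q+O(x\|w\|+\gamma x^3)$. Writing $H=xv/2+w+\alpha v+\hat w$, we obtain (2.3) and the first part of (2.4). In particular $\alpha=O(\eta x)$ and $\hat w=O(\eta^2x)$. The other claims follow for small $\eta$. □

A step close to 1 reduces $w$ but only halves $x$. A step close to 2 reduces $x$ but cannot remove $w$. The order constraints prevent $x$ from becoming too small compared with $w$. To turn this into a lower bound, we must exclude cancellations in $w$ produced by finely tuned step lengths.

## 3 Lower bounds for arbitrary step lengths

A nonreal eigenvalue of $M$ prevents such cancellations, through the following inequality.

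**Lemma 3.1** *Let $\beta\in\mathbb C\setminus\mathbb R$ and $K>0$. There is $\kappa>0$ such that, for all $\lambda,h,s\in[0,K]$,*

$$\left|1-\lambda+\frac{\lambda h}{\beta+s}\right|\ge\kappa\,(|1-\lambda|+h).$$

*Proof* Denote the left side by $r$. The imaginary part gives $\lambda h=O(r)$. The triangle inequality then gives $|1-\lambda|=O(r)$. Finally, $h\le\lambda h+K|1-\lambda|=O(r)$. □

Next we set up a counting argument. Step $k$ leads from index $k$ to index $k+1$, and each step is labeled *short* or *long*. Suppose that $p\in\{1,2\}$ and that real sequences $a_k,b_k$ satisfy

$$\begin{aligned}
&0\le p\,a_k\le b_k &&\text{for all }k,\\
&a_{k+1}\le a_k+K,\quad b_{k+1}\le b_k+a_k+K&&\text{if step $k$ is short},\\
&b_{k+1}\le b_k+K&&\text{if step $k$ is long}.
\end{aligned} \tag{3.1}$$

Cut the steps into *blocks* just before each short step that follows a long one. Within a block, all short steps precede all long ones. Every finite block contains a long step, and every block except possibly the first contains a short step. There may be a last, infinite block.

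If a block starts at index $j$ and $m$ of its first $n$ steps are short, then summing (3.1) gives

$$a_{j+m}\le a_j+Km,\qquad b_{j+n}\le b_j+ma_j+Kn^2. \tag{3.2}$$

**Lemma 3.2** *Assume (3.1), and let $\rho>1$ and $b_k\le\Psi_k\le2b_k$. Suppose that every finite block after the first, with starting index $j$ and length $n$, satisfies*

$$\Psi_{j+n}\le\rho^n\Psi_j+K'n^2. \tag{3.3}$$

*Then $a_k=O(\rho^k)$, with a constant depending only on $K,K',\rho$ and $b_0$.*

*Proof* By (3.2), the first block also satisfies (3.3), if it is finite, once $K'$ is enlarged. Across a finite block starting at $j$, the quantity $\rho^{-k}\Psi_k$ increases by at most $K'\rho^{-j}\sup_n n^2\rho^{-n}$. These bounds have a bounded sum, so $b_j=O(\rho^j)$ at the start of every block. Within any block, (3.2) gives

$$a_{j+n}\le b_{j+n}\le(1+n)b_j+Kn^2=O(\rho^{j+n}).\qquad\square$$

### 3.1 Riccati equations

**Theorem 3.3** *Let*

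$$F(X)=XCX-XD-AX+B=0,\qquad X\in\mathbb R^{N\times1},\quad C>0,$$

*be critical on $[X_0,S]$. Suppose that $\omega^TM=\beta\omega^T$, where $\beta$ is not real and $\omega^T(S-X_0)\ne0$. Then there is a constant $K$ such that, for all $k$,*

1. *every monotone sequence satisfies $\|S-X_k\|\ge\exp(-K\,3^{k/3})$;*
2. *every sign-preserving sequence satisfies $\|S-X_k\|\ge\exp(-K\,2^{k/3})$.*

*Proof* Consider one step of a monotone sequence with $e=S-X\ne0$. Put $x=u^Te>0$, $s=Ce>0$ and $z=\omega^Te$. Then $F(X)=(M+sI)e$, and the Newton equation is

$$(M+sI)H+(CH)e=(M+sI)e. \tag{3.4}$$

Multiplying by $u^T$ gives $\nu+\nu'=1$, where $\nu=u^TH/x$ and $\nu'=CH/s$. The vectors $e$ and $H$ are nonnegative and nonzero, while $u$ and $C$ are positive. Hence $s/x$ and $\nu/\nu'$ lie between positive constants. So there is a fixed $\epsilon>0$ with $\nu,\nu'\in[\epsilon,1-\epsilon]$. Multiplying (3.4) by $\omega^T$, we obtain

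$$x_+=(1-\lambda\nu)x,\qquad z_+=\left(1-\lambda+\frac{\lambda\nu's}{\beta+s}\right)z. \tag{3.5}$$

Since $x_+\ge0$, we have $\lambda\le1/\epsilon$. Lemma 3.1 gives

$$|z_{k+1}|\ge\kappa\,(|1-\lambda_k|+x_k)\,|z_k|. \tag{3.6}$$

By induction, $z_k\ne0$ and $x_k>0$ for all $k$.

From $e_k\ge0$ we get $|z_k|=O(x_k)$. If also $F(X_k)\ge0$, then

$$|\beta+s_k|\,|z_k|=|\omega^TF(X_k)|=O(u^TF(X_k))=O(x_k^2).$$

Thus $|z_k|\le K_0(x_k/x_0)^p$ for some constant $K_0$, with $p=1$ in case (1) and $p=2$ in case (2). Put

$$a_k=\log(x_0/x_k),\qquad b_k=\log(K_0/|z_k|). \tag{3.7}$$

Call a step short if $\lambda_k\le1+\epsilon$. A short step has $x_{k+1}\ge\epsilon^2x_k$. Together with (3.6), this proves (3.1).

A finite block of length $n$ has at most $n-1$ short steps. By (3.2),

$$b_{j+n}\le\left(1+\frac{n-1}{p}\right)b_j+O(n^2).$$

For every positive integer $n$,

$$n\le3^{n/3},\qquad \frac{n+1}2\le2^{n/3}.$$

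Both inequalities are immediate for $n\le3$. They follow for larger $n$ by induction, since $4/3<3^{1/3}$ and $5/4<2^{1/3}$. Lemma 3.2 with $\Psi_k=b_k$ completes the proof. □

**Example 3.4** Let $X_0=0$ and

$$A=\begin{bmatrix}6&-2&-1\\-1&6&-2\\-1&0&7\end{bmatrix},\quad B=\begin{bmatrix}2\\1\\13\end{bmatrix},\quad C=\begin{bmatrix}1&1&1\end{bmatrix},\quad D=4.$$

The irreducible Z-matrix $\begin{bmatrix}D&-C\\-B&A\end{bmatrix}$ annihilates $(1,1,1,2)^T$, so this is an M-matrix algebraic Riccati equation. It has the solution $S=(1,1,2)^T$, with

$$M=\begin{bmatrix}5&-3&-2\\-2&5&-3\\-3&-2&5\end{bmatrix}.$$

The all-ones vector $\mathbf 1$ spans the kernel of $M$, and $Q(\mathbf 1,\mathbf 1)=3\cdot\mathbf 1$. Also $F(0)>0$, and $F'[Y]-F'[X]>0$ whenever $X<Y$. The equation is therefore critical.

With $\zeta=\exp(2\pi i/3)$ and $\omega=(1,\zeta,\zeta^2)^T$, we have $\beta=(15+i\sqrt3)/2$ and $\omega^TS=\zeta^2\ne0$. So Theorem 3.3 applies.

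### 3.2 A cubic equation

A cubic term creates a new error of size $x^3$ in every Newton step. A tuned step can cancel this error. We show that the tuning cannot be combined with two fully effective reductions of $z$.

**Example 3.5** Let $X_0=0$, $c=\mathbf 1/4\in\mathbb R^4$, and

$$M=\begin{bmatrix}7&-3&-2&-2\\-2&7&-3&-2\\-2&-2&7&-3\\-3&-2&-2&7\end{bmatrix},\qquad S=\begin{bmatrix}5/4\\1\\3/4\\1\end{bmatrix},\qquad d=\begin{bmatrix}2\\0\\2\\0\end{bmatrix}.$$

With $e=S-X$ and $x=c^Te$, define

$$F(X)=Me+xe+(3x^2-x^3)d. \tag{3.8}$$

Expanding gives

$$F(X)=(c^TX)^3d+(c^TX)X-LX+B,$$

where $L=M+I+(S+3d)c^T$ and $B=\frac14(30,5,10,3)^T>0$. All entries of $(S+3d)c^T$ are less than 2, so $L$ is a Z-matrix. Moreover, $F'[Y]-F'[X]>0$ for $0\le X<Y$. We have $u=c$, $v=\mathbf 1$ and $q=\mathbf 1+3d>0$. The equation is therefore critical.

It is the restriction to the matrices $Y=Xc^T$ of the matrix polynomial equation

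$$dc^TY^3+Y^2-LY+Bc^T=0,$$

whose left side at $Y=Xc^T$ equals $F(X)c^T$.

**Theorem 3.6** *There is a constant $K$ such that every sign-preserving sequence for Example 3.5 satisfies*

$$\|S-X_k\|\ge\exp\big(-K(3/2)^{k/2}\big)\qquad\text{for all }k.$$

*Proof* *Step 1: the recurrences.* Put $\sigma=\frac14(1,-1,1,-1)^T$ and $\omega=(1,i,-1,-i)^T$. Then

$$\sigma^TM=10\sigma^T,\qquad \omega^TM=(9+i)\omega^T,\qquad c^Td=\sigma^Td=1,\qquad\omega^Td=0.$$

In the coordinates $x$, $y=-80\sigma^Te$ and $z=\omega^Te$, equation (3.8) becomes

$$c^TF=4x^2-x^3,\qquad(60c-80\sigma)^TF=(10+x)y+20x^3,\qquad\omega^TF=(9+i+x)z.$$

Initially $x_0=1$ and $z_0=1/2$. The condition $F\ge0$ gives $\|F\|=O(c^TF)=O(x^2)$, and hence

$$|y_k|+|z_k|=O(x_k^2). \tag{3.9}$$

For $0<x\le1$, put $\nu=(4-x)/(8-3x)\in[1/2,3/5]$. Solving the triangular Newton system gives

$$\begin{aligned}
x_+&=(1-\lambda\nu)x,\\
y_+&=\left(1-\lambda+\frac{\lambda\nu x}{10+x}\right)y+\lambda\,\frac{60\nu-20}{10+x}\,x^3,\\
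z_+&=\left(1-\lambda+\frac{\lambda\nu x}{9+i+x}\right)z.
\end{aligned}$$

In particular $\lambda\le2$. Since $\nu=1/2+O(x)$,

$$y_+=\big(1-\lambda+O(x)\big)y+\lambda\big(1+O(x)\big)x^3. \tag{3.10}$$

Put $g_k=|1-\lambda_k|+x_k$. Lemma 3.1 gives

$$|z_{k+1}|\ge\kappa g_k|z_k|, \tag{3.11}$$

so $z_k\ne0$ and $x_k>0$ for all $k$. Call a step short if $\lambda_k\le3/2$. Such a step has $x_{k+1}\ge x_k/10$. Define $a_k,b_k$ as in (3.7). Then (3.1) holds with $p=2$.

*Step 2: two effective short steps limit the next long step.* We claim that there is $\delta>0$ with the following property. If steps $k-2$ and $k-1$ are short, step $k$ is long, and

$$g_{k-2}\,g_{k-1}\le\delta x_k, \tag{3.12}$$

then

$$a_{k+1}\le\tfrac32a_k+O(1). \tag{3.13}$$

In proving this, all constants are independent of $\delta$. We have $x_k\le x_{k-1}\le x_{k-2}\le100x_k$. Since $g_{k-2}\ge x_k$, (3.12) implies $g_{k-1}\le\delta$. Therefore

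$$\lambda_{k-1}=1+O(\delta),\qquad x_{k-1}\le\delta,\qquad x_{k-1}=(2+O(\delta))x_k.$$

By (3.9) and (3.10), $y_{k-1}=O(g_{k-2}x_k^2+x_k^3)$. Hence $g_{k-1}y_{k-1}=O(\delta x_k^3)$. Two more applications of (3.10) give

$$y_k=(8+O(\delta))x_k^3,\qquad y_{k+1}=(8-7\lambda_k+O(\delta))x_k^3.$$

Since $\lambda_k>3/2$, we have $|8-7\lambda_k|>5/2$. Fix $\delta$ so small that $|y_{k+1}|\ge x_k^3$. Then (3.9) gives $x_k^3=O(x_{k+1}^2)$, which is (3.13).

*Step 3: the blocks.* Put $\rho=\sqrt{3/2}$ and $\Psi_k=a_k+b_k$. From $2a_k\le b_k$ we get

$$a_k\le\Psi_k/3,\qquad\Psi_k\le3b_k/2.$$

Consider a finite block after the first, starting at $j$, with $n$ steps of which $m\ge1$ are short. For $r\ge1$, the last two inequalities show that

$$b_{j+n}\le b_j+ra_j+O(n^2)\quad\Longrightarrow\quad\Psi_{j+n}\le\frac{r+2}2\Psi_j+O(n^2). \tag{3.14}$$

We also use $n/2\le\rho^n$. This is checked directly for $n\le5$ and then follows from $6/5<\rho$. We verify (3.3) in four cases. In the last two, $k=j+m$ is the only long step of the block.

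(a) Let $m=1$. By (3.2), we may take $r=1$ in (3.14). The factor is $3/2\le\rho^n$, since $n\ge2$.

(b) Let $2\le m\le n-2$. We may take $r=m$, and the factor is at most $n/2$.

(c) Let $2\le m=n-1$, and suppose that (3.12) fails. By (3.11), $b_k\le b_{k-2}+a_k+O(1)$. By (3.2),

$$b_{k-2}\le b_j+(m-2)a_j+O(n^2),\qquad a_k\le a_j+O(n).$$

Since $b_{k+1}\le b_k+O(1)$, we may take $r=m-1$. The factor is $n/2$.

(d) Let $2\le m=n-1$, and suppose that (3.12) holds. By (3.2) and (3.13),

$$\Psi_{j+n}\le b_j+\left(m+\tfrac32\right)a_j+O(n^2)\le\frac{2n+5}{6}\,\Psi_j+O(n^2).$$

For $n=3$ the factor is less than $\rho^3$, because $121/36<27/8$. For larger $n$ it is less than $\rho^n$ by induction, because $(2n+7)/(2n+5)\le13/11<\rho$.

Lemma 3.2 now gives $a_k=O(\rho^k)$. □

Theorem 3.3, Example 3.4 and Theorem 3.6 prove Theorem 1.3(1).

## 4 Relaxed Newton methods of optimal order

The cyclic patterns below follow Griewank (1980, 1985) and Kelley and Suresh (1983). Using the maximal step in place of their doubled or nearly doubled step makes the iteration sign preserving and convergent from $X_0$.

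**Theorem 4.1** *Let $F(X)=0$ be critical on $[X_0,S]$.*

1. *The step lengths $1,\lambda^*,1,\lambda^*,\dots$ give a sign-preserving sequence that converges to $S$, and*
$$\|S-X_{2j+2}\|=O(\|S-X_{2j}\|^{3/2}).$$
2. *If $F$ is quadratic, the step lengths $1,1,\lambda^*,1,1,\lambda^*,\dots$ give a sign-preserving sequence that converges to $S$, and*
$$\|S-X_{3j+3}\|=O(\|S-X_{3j}\|^{2}).$$

*Proof* By Lemmas 2.1 and 2.2, any step lengths in $[1,\lambda^*]$ give a well-defined sign-preserving sequence. It is monotone and bounded, so $H_k\to0$ and $F(X_k)\to0$. By Lemma 2.1 its limit is $S$. We may assume that it never reaches $S$.

Consider a cycle that starts with a small value of $x$. By Lemma 2.3, $w=O(x^2)$, so the iterate lies in $W$. By Lemma 2.4, one Newton step gives $w=O(x^3)$.

In case (1), the maximal step that follows has length at most 3, so it also ends with $w=O(x^3)$. The residual there has a zero entry. By Lemma 2.3, the cycle ends with $x_{\rm new}^2=O(x^3)$.

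In case (2) we have $\gamma=0$. The second Newton step gives $w=O(x^4)$, and the maximal step preserves this bound. Hence $x_{\rm new}^2=O(x^4)$. □

**Theorem 4.2** *Every critical equation has a monotone sequence that converges to $S$ and satisfies, for some $k_0$,*

$$\|S-X_{k+3}\|=O(\|S-X_k\|^3),\qquad k=k_0,\ k_0+3,\ k_0+6,\dots.$$

*Proof* By the preceding proof, pure Newton steps either reach $S$ or lead to a point of $W$ with $x$ as small as we wish. From any such point of $W$, two Newton steps give $w=O(x^2)$ and then $w=O(x^3)$, by Lemma 2.4. They leave the coordinate along $v$ at least $x/9$.

Any third step with $0<\lambda\le3$ gives $\|w_{\rm new}\|\le K_1x^3$, for a constant $K_1>0$. If $x$ is small, (2.3) lets us choose such a $\lambda$ with $x_{\rm new}=K_1x^3/\eta<x/9$. The new point lies in $W$, so the cycle can be repeated. Since $H>0$ and $X<S$ throughout $W$, the sequence is monotone. □

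The third step in this proof uses $S$, and its purpose is to show that the bound $3^{1/3}$ cannot be lowered. Iterating the estimates of Theorems 4.1 and 4.2, and using monotonicity between the ends of cycles, proves Theorem 1.3(2).

### 4.1 Comparisons and the role of the hypotheses

**The step (1.2) gives at best linear convergence.** Near $S$, a sign-preserving iterate has $u^TF(X)=(u^Tq)x^2+O(x^3)$, and a Newton step gives $x_+=x/2+O(x^2)$. Hence

$$\mu\le \frac{u^TF(X+H)}{u^TF(X)}=\frac14+O(x).$$

The step $1+\mu$ therefore leaves at least a fraction $3/8-O(x)$ of $x$. For quadratic equations, using the same $\mu$ in (2.1) at every third step gives the optimal order $2^{1/3}$.

**Monotonicity cannot be dropped.** In Example 3.4, $u^T$ is a multiple of $C$, so (3.5) holds with $\nu=\nu'=1/2$ at every point with $x\ne0$. The two steps $\lambda_0=2-\theta$ and $\lambda_1=1$ give $x_2=O(\theta)$ and $z_2=O(\theta)$ as $\theta\downarrow0$. Since $x$ and $z$ determine $e$, two unconstrained steps come arbitrarily close to $S$.

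**Three unknowns are necessary in the quadratic case.** Let $F$ be quadratic and critical with $N=2$, and take a Newton iterate close to $S$. Since $u^\perp$ is a line, (2.4) gives $\hat w=\tau w$ with $\tau=O(x)$. The step $\lambda=1/(1+\tau)$ gives $w_+=0$ and $F(X_+)=x_+^2q>0$. One more step with $\lambda=2$ reaches $S$. For $N=1$ this last step alone suffices. So for $N\le2$ some sign-preserving sequence terminates.

## 5 Conclusion

For critical equations in the sense of Definition 1.1, the relaxed Newton method of Seo and Seo can be made superlinear while keeping increasing iterates and nonnegative residuals. The order that can be guaranteed is exactly $\sqrt{3/2}$ in general and $2^{1/3}$ for quadratic equations. Giving up the sign of the residual raises it to exactly $3^{1/3}$.

These results count Newton systems in exact arithmetic, and their constants depend on the equation. They do not restrict methods that leave the Newton direction or transform the equation, such as the shift technique of Guo et al. (2007). They show that a change of this kind is needed if a monotone Newton iteration is to converge quadratically on all critical equations.
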